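\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Q}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\opt}{opt}

\title{Privacy Is Free Only on Learnable Distribution Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

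\begin{document}
\maketitle

\begin{abstract}
Afzali et al.~\cite{ABK26} proved that every distribution class that is learnable in total variation distance admits differentially private synthetic data. Over such a class, any statistical task that can be solved at all can be solved privately. We prove the converse. Over every non-learnable class that is dominated or analytic, some task is solvable with failure probability $\beta$ from $O(\log(1/\beta))$ samples, but needs $\Omega(1/\delta)$ samples under $(1,\delta)$-differential privacy. The worst-case price of privacy over a class is therefore $O(1)$, $\Theta(\log(1/\delta))$ or $\Theta(1/\delta)$, with nothing in between. A quantitative version shows that, class by class, their sample bound can be improved by at most roughly a square root.

If the algorithm may return a bounded list of answers, learnability is replaced by a weaker condition, which we call coverability and show to be necessary and sufficient. This extends their theorem to supervised learning with coverable marginals.
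\end{abstract}

\section{Introduction}

An analyst holds samples from an unknown distribution $p$, and knows a class $\Q$ that contains $p$. When does this knowledge guarantee that whatever she can infer from the samples, she can also infer under differential privacy (DP)~\cite{DMNS06}?

Some assumption on $\Q$ is needed. Thresholds on the line can be learned, but not privately~\cite{BNSV15,ALMM19}, and fingerprinting codes rule out private mean estimation in unbounded dimension~\cite{BUV14}. These lower bounds, like the separation for fixed-accuracy density estimation in~\cite{BKMS24}, are proved on families of distributions chosen for the purpose.

On the positive side, Afzali, Ashtiani, Bie, Kamath, Liu, Mouzakis, and Singhal~\cite{ABK26} recently proved Ashtiani's conjecture that learnable classes are privately learnable. Their proof builds a private sampler, in the sense of~\cite{RSSS21,CN24}, whose output is close in law to a fresh dataset. Any non-private method can be run on this output. So over a learnable class, privacy is free in a qualitative sense: every solvable task stays solvable, at a cost logarithmic in $1/\delta$. We ask whether their hypothesis can be weakened.

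\begin{question}\label{q:main}
Is there a class that is not learnable, but over which every solvable statistical task is privately solvable?
\end{question}

One might expect such a class to exist. Private sampling can be cheaper than learning~\cite{RSSS21,GHKM23}, and an algorithm for one particular task need not produce samples at all. Moreover, the densities on $[0,1]$ that are bounded by $2$ form a non-learnable class over which every VC class is privately learnable~\cite{HRS20}.

Our main result (Theorem~\ref{thm:main}) answers Question~\ref{q:main} negatively, under a mild regularity assumption. The lower bound uses no structure of the class beyond the fact that it cannot be learned.

The closest characterization that we know is due to Blanchard, Shetty, and Rakhlin~\cite{BSR26}. They relate private learning of all VC classes under a distributional constraint to a generalized smoothness condition. In our model all records are drawn i.i.d.\ from one member of the class, and smoothness is not necessary: the point masses on $\mathbb N$ are learnable but not smooth. Bun et al.~\cite{BGH23} and Kalavasis et al.~\cite{KKMV23} show, task by task, that privacy is equivalent to other notions of stability. Those results do not determine which classes carry a task with no stable solution.

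\subsection{Results}

Let $\X$ be a standard Borel space and $\Q\subseteq\Delta(\X)$. The class $\Q$ is \emph{learnable} if, for all $\alpha,\beta>0$, finitely many samples suffice to estimate every $p\in\Q$ within total variation (TV) distance $\alpha$, with probability $1-\beta$.

Call $\Q$ \emph{regular} if it is dominated by a $\sigma$-finite measure or is an analytic subset of $\Delta(\X)$. This includes all classes on countable domains, all classes of densities, and all classes that are measurably parametrized by a standard Borel space. Our notion of a task follows~\cite{BGH23}.

\begin{definition}[Statistical task]
A \textbf{task} $G$ over $\Q$ consists of a standard Borel space $\Y$ and a measurable set $G_p\subseteq\Y$ of correct answers for each $p\in\Q$. It is \textbf{solvable} if, for every $\beta>0$, some algorithm with a fixed finite sample size answers correctly with probability at least $1-\beta$ for every $p\in\Q$.

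We write $n_G(\delta)$ for the least sample size of a $(1,\delta)$-DP algorithm that answers correctly with probability at least $2/3$ for every $p\in\Q$. We define $n_{G,L}(\delta)$ in the same way for algorithms that output $L$ answers, of which one must be correct.
\end{definition}

Asymptotic notation refers to $\delta\to0$, and hidden constants may depend on the class and the task unless stated otherwise.

\begin{theorem}[Three prices of privacy]\label{thm:main}
Let $\Q$ be regular.
\begin{enumerate}
\item If $\Q$ is totally bounded in TV, every solvable task has $n_G(\delta)=O(1)$.
\item If $\Q$ is learnable but not totally bounded, every solvable task has $n_G(\delta)=O(\log(1/\delta))$, and some solvable task has $n_G(\delta)=\Omega(\log(1/\delta))$.
\item If $\Q$ is not learnable, every solvable task has $n_G(\delta)=O(1/\delta)$. Moreover, some task that is solvable from $O(\log(1/\beta))$ samples has $n_G(\delta)\ge c/\delta$ for all $\delta$, where $c>0$ is an absolute constant.
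\end{enumerate}
\end{theorem}

The new statement is the lower bound in item~3. The others follow quickly from~\cite{ABK26,BKSW19}. The rate $1/\delta$ is that of publishing a few randomly chosen records, so the hard task has no private solution in the meaningful regime $\delta=o(1/n)$.

The same argument limits how much the sample bound of~\cite{ABK26} can be improved on each individual class. Let $m_\ell$ be the least $m\ge\ell$ such that $m$ samples suffice to estimate the product distribution $p^\ell$ within TV distance $10^{-3}$, with probability $15/16$, for every $p\in\Q$.

\begin{theorem}[At most a square root can be saved]\label{thm:quant}
There are absolute constants $C,c>0$ such that the following holds for every dominated learnable class and every $\ell\ge1$.
\begin{enumerate}
\item Every task that is solvable from $\ell$ samples with probability $3/4$ has $n_G(\delta)\le Cm_\ell\log(2/\delta)$.
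\item If $m_\ell\ge C\ell$, some task that is solvable from $C\ell$ samples with probability $3/4$ has $n_G(\delta)\ge c\min\{\sqrt{m_\ell},\,1/\delta\}$.
\end{enumerate}
\end{theorem}

Item~1 restates the guarantee of~\cite{ABK26}. The square root in item~2 cannot be improved. For $d$-dimensional Gaussians with identity covariance and bounded mean, and for fixed $\ell$, we have $m_\ell=\Theta(d)$, while $\widetilde O(\sqrt d)$ records suffice for private sampling~\cite{GHKM23}.

We next ask what survives beyond learnable classes. The relevant relaxation allows the learner to overestimate $p$.

\begin{definition}[Coverability]
A class $\Q$ is \textbf{coverable} if, for every $\alpha>0$, there are finite $N,K$ and a measurable map $S\mapsto\nu_S$ from $\X^N$ to measures of mass at most $K$, such that
\[
\E_{S\sim p^N}\ \sup_E\bigl(p(E)-\nu_S(E)\bigr)\le\alpha\qquad\text{for every }p\in\Q.
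\]
It is \textbf{smooth} if one can always take $N=0$.
\end{definition}

Learnability is the case $K=1$. Smoothness is uniform absolute continuity with respect to a single measure, which is the type of assumption studied in~\cite{HRS20,BSR26}.

\begin{theorem}[Three prices for lists]\label{thm:list}
Let $\Q$ be regular.
\begin{enumerate}
\item If $\Q$ is smooth, every solvable task has $n_{G,L}(\delta)=0$ for some $L$.
\item If $\Q$ is coverable but not smooth, every solvable task has $n_{G,L}(\delta)=O(\log(1/\delta))$ for some $L$. Some solvable task has $n_{G,L}(\delta)=\Omega(\log(1/\delta))$ for every $L$.
\item If $\Q$ is not coverable, some solvable task has $n_{G,L}(\delta)=\Theta(1/\delta)$ for every $L$.
\end{enumerate}
\end{theorem}

A list is enough when answers can be compared on fresh data. A \emph{learning problem} consists of a standard Borel hypothesis space $\mathcal H$, a measurable loss $\mathcal H\times\X\to[0,1]$, and a benchmark $\opt(p)\in[0,1]$, such as the least risk in a concept class. It is \emph{learnable over $\Q$} if, for every $\alpha>0$, finitely many samples give expected risk at most $\opt(p)+\alpha$ for all $p\in\Q$.

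\begin{theorem}[Learning problems]\label{thm:learning}
If $\Q$ is coverable, every problem that is learnable over $\Q$ is learnable to any fixed accuracy under $(1,\delta)$-DP from $O(\log(1/\delta))$ samples. There is also a non-coverable class on a countable domain for which this conclusion holds.
\end{theorem}

The second statement shows that the hard tasks in Theorems~\ref{thm:main} and~\ref{thm:list} cannot always be chosen to be learning problems. We do not characterize the classes over which privacy is free for learning problems. We also leave open whether regularity can be dropped from the $\Omega(1/\delta)$ bounds. None of the upper bounds needs it.

\subsection{Techniques}

A first attempt at Theorem~\ref{thm:main} has two steps:
\begin{enumerate}
\item Show that a private sampler yields a non-private learner.
\item Take sampling as the hard task.
\end{enumerate}
The first step works. After subsampling, the output law of a private algorithm hardly depends on which i.i.d.\ dataset it receives, so this law can be computed from the data. This is the known implication from privacy to perfect generalization, with quadratic overhead~\cite{CLN16,BGH23,GKK23}. We give a short proof that needs only $n\delta$ to be small.

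The second step fails, because sampling is not a task: it constrains the law of the output, whereas a task declares each output right or wrong. For each private algorithm, some set separates its output from real data, but that set depends on the algorithm. We need one family of sets that defeats all algorithms at all sample sizes, while real data of a fixed size still passes.

We obtain these sets from a prior under which learning is hard. Call a synthetic dataset \emph{surprising} if it is much more likely under the true $p$ than under the posterior prediction made from $N$ real samples. A short real dataset is often surprising, however large $N$ is, since otherwise the class could be learned. An output computed from those same $N$ samples is rarely surprising, by Markov's inequality. Finally, perfect generalization makes a private output behave as if it had been computed from those $N$ samples, even when it was computed from independent ones.

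The principle that matching an experiment in every decision problem requires simulating it goes back to Blackwell~\cite{Bla53} and Le Cam~\cite{LeC64}. Our hypothesis is weaker than theirs. The private algorithm only has to succeed with constant probability, and it may use a different finite sample size for each task.

For coverable classes, we use subsample-and-aggregate, as in~\cite{ABK26}. The block estimates may now be far apart, so we aggregate them by a weighted average of their pointwise order statistics. Generating candidates and then selecting among them is a standard pattern~\cite{ABM19,AAL25}.

\subsection{AI Disclosure}

This paper, including its proofs, was produced by an AI system. It has not been checked by a human expert or a proof assistant.

\section{Preliminaries}

All spaces are standard Borel, and algorithms are Markov kernels. Densities and conditional laws that depend on a parameter are chosen jointly measurable~\cite[Chapter~1]{Kal17}. For an algorithm $M$ on $n$ records, $M(S)$ is the law of its output on the dataset $S$, and $M(p)$ is the law of its output when $S\sim p^n$. We write $\mu(f)=\int f\,d\mu$.

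An algorithm is $(\eps,\delta)$-DP if $M(S)(E)\le e^\eps M(S')(E)+\delta$ for all events $E$ and all $S,S'$ that differ in one record. We freely use post-processing and composition on disjoint parts of the data.

For a probability measure $P$ and a finite measure $\nu$, the \emph{deficit} is
\[
\dfc(P,\nu)=\sup_E\bigl(P(E)-\nu(E)\bigr)=\int(dP-d\nu)_+\in[0,1].
\]
It is convex and nonincreasing in $\nu$. The minimum $P\wedge\nu$ has mass $1-\dfc(P,\nu)$.

\begin{fact}[Private sampler~\cite{ABK26}]\label{f:sampler}
Let $\Q$ be learnable, $\ell\ge1$, and $\gamma,\eps,\delta\in(0,1)$. Suppose $m$ samples give error less than $\gamma/(64\ell)$ with probability $15/16$. Then some $(\eps,\delta)$-DP algorithm $M$ on $O(m\eps^{-1}\log(2/(\gamma\delta)))$ records satisfies $\TV(M(p),p^\ell)\le\gamma$ for all $p\in\Q$. The hidden constant is absolute.
\end{fact}

\begin{fact}[Selection~\cite{DL01,BKSW19}]\label{f:select}
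Given $k$ distributions, one of which is within TV distance $\eta$ of $p$, one can select a candidate within $4\eta$ of $p$, with probability $1-\beta$, from $O(\eta^{-2}\log(2k/\beta))$ samples. This is also possible under $(1,0)$-DP, with a sample size depending only on $k,\eta,\beta$.
\end{fact}

\begin{fact}[Subsampling~\cite{BBG18}]\label{f:sub}
Running a $(1,\delta)$-DP algorithm on $n$ of $N$ records, drawn uniformly without replacement, is $(\ln(1+\rho(e-1)),\rho\delta)$-DP, where $\rho=n/N$.
\end{fact}

\begin{fact}[Packing]\label{f:pack}
Let $M$ be $(1,\delta)$-DP on $n$ records. For any distributions $p_1,p_2,\dots$ and pairwise disjoint events $E_1,E_2,\dots$, we have $\inf_jM(p_j)(E_j)\le ne^n\delta$.
\end{fact}

\begin{proof}
Fix a dataset $S_0$. Group privacy gives $M(p_j)(E_j)\le e^nM(S_0)(E_j)+ne^n\delta$, and $M(S_0)(E_j)\to0$.
\end{proof}

\section{Envelopes}

Both of our main lower bounds start from the failure of the following kind of estimator.

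\begin{definition}[Envelope]
An \textbf{$(r,N,K)$-envelope} is a measurable map $S\mapsto\nu_S$ from $\X^N$ to measures on $\X^r$ of mass at most $K$. Its \textbf{deficit on a class $\cP$} is
$\sup_{p\in\cP}\E_{S\sim p^N}\dfc(p^r,\nu_S)$.
\end{definition}

Coverability asks for envelopes with $r=1$ and arbitrarily small deficit. In contrast, a constant deficit already implies learning when $r$ is large compared with $\log K$. The proof is a chain-rule argument of a kind familiar from density estimation under log loss~\cite{YB99}.

\begin{lemma}[Covering long tuples suffices for learning]\label{lem:learn}
Let $\alpha,\beta\in(0,1)$, $K,\ell\ge1$, and $s=\lceil128\ln(4K)/\alpha^2\rceil$. Suppose some $(s\ell,N,K)$-envelope has deficit at most $3/8$ on $\cP$. Then
\[
O\bigl((KN+\ell/\alpha^2)\log(2K/\beta)\bigr)
\]
samples suffice to estimate $p^\ell$ within TV distance $\alpha$, with probability $1-\beta$, for every $p\in\cP$.
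\end{lemma}

\begin{proof}
Put $P=p^\ell$ and view $\nu_S$ as a measure on $(\X^\ell)^s$. We generate one candidate as follows. Draw $S\sim p^N$ and normalize $\nu_S$ to a probability measure $\hat\nu$ (chosen arbitrarily if $\nu_S=0$). Draw $y\sim\hat\nu$ and a uniform $j\in[s]$. Return the conditional law $\hat\nu_j(\cdot\mid y_{<j})$ of the $j$th coordinate.

With probability at least $1/2$, we have $\dfc(P^s,\nu_S)\le3/4$. Fix such an $S$, and let $\xi$ be the normalization of $P^s\wedge\nu_S$. Then $\xi\le4P^s$ and $\xi\le4K\hat\nu$, so the KL divergences of $\xi$ from $P^s$ and from $\hat\nu$ are both at most $\ln(4K)$. Apply the chain rule and Pinsker's inequality to each. The triangle inequality through the conditional laws of $\xi$ gives
\[
\E_{j,\,y\sim\xi}\TV\bigl(P,\hat\nu_j(\cdot\mid y_{<j})\bigr)\le2\sqrt{\frac{\ln(4K)}{2s}}\le\frac\alpha8.
\]
Hence the candidate is within $\alpha/4$ of $P$ with probability at least $1/2$ when $y\sim\xi$. Since $\hat\nu\ge\xi/(4K)$, this probability is at least $1/(8K)$ when $y\sim\hat\nu$.

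Overall, a candidate is accurate with probability at least $1/(16K)$. Generate $\lceil16K\ln(2/\beta)\rceil$ independent candidates and apply Fact~\ref{f:select} to $P$.
\end{proof}

Now let $\cP$ be dominated. Fix a finite-valued density for each member, and write $p^r(y)$ for the product density. For a finitely supported prior $\pi$ on $\cP$ and a dataset $S\in\X^N$, let $\pi_S$ be the posterior, with $\pi_S=\pi$ if $S$ has zero marginal density. The posterior predictive density is
\[
\bar p_S(y)=\sum_p\pi_S(p)\,p^r(y),\qquad y\in\X^r.
\]
The next lemma is a minimax statement. Its proof is in Appendix~\ref{app:prior}.

\begin{lemma}[Hard priors]\label{lem:prior}
If $\cP$ is dominated and no $(r,N,K)$-envelope has deficit at most $\eta$ on $\cP$, then some finitely supported prior $\pi$ satisfies
$\E_{p\sim\pi,\,S\sim p^N}\dfc(p^r,K\bar p_S)>\eta$.
\end{lemma}

\section{Tests That Private Synthetic Data Cannot Pass}

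\paragraph{Road Map.}
We first show that the output law of a private algorithm can be estimated from data. We then define tests and convert them into tasks. Finally, we build a test from a hard prior.

\subsection{Stability of the Output Law}

\begin{lemma}\label{lem:stable}
Let $M$ be $(1,\delta)$-DP on $n\le N$ records. There is an algorithm $M'$ on $N$ records such that, for every distribution $p$,
\[
\E_{S\sim p^N}\TV\bigl(M'(S),M(p)\bigr)\le\sqrt{4n\delta+2n^2/N}.
\]
\end{lemma}

\begin{proof}
Let $M'$ run $M$ on $n$ records drawn without replacement, so that $M'(p)=M(p)$. Put $\rho=n/N$ and $\kappa=1+\rho(e-1)$, and note that $\sqrt\kappa-1\le\rho$.

Fix a finite measurable partition of the output space. Let $F(S)$ be the vector of square roots of the probabilities that $M'(S)$ gives to its parts. For $x\ge z\ge0$,
\[
(\sqrt x-\sqrt z)^2\le2(x-\kappa z)_++2(\sqrt\kappa-1)^2z.
\]
Sum this inequality over the parts, applying Fact~\ref{f:sub} in both directions. For neighboring datasets $S,\tilde S$, we get
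\[
\|F(S)-F(\tilde S)\|_2^2\le4\rho\delta+2\rho^2.
\]
For independent $S,S'\sim p^N$, the Efron--Stein inequality now gives
\[
\E\|F(S)-F(S')\|_2^2\le N(4\rho\delta+2\rho^2)=4n\delta+2n^2/N.
\]
By Cauchy--Schwarz, the TV distance on the partition is at most $\|F(S)-F(S')\|_2$. Refining along a generating sequence of partitions shows that $\E\TV(M'(S),M'(S'))$ satisfies the claimed bound. Average over $S'$ and use convexity.
\end{proof}

\subsection{From Tests to Tasks}

\begin{definition}[Test]
An \textbf{$(r,a)$-test} for $\cP$ is a family of measurable sets $B_p\subseteq\X^r$ with $p^r(B_p)\ge a$ for all $p\in\cP$. In its \textbf{associated task}, an answer is a nonempty finite sequence of elements of $\X^r$. It is correct for $p$ if at least an $a/2$ fraction of its entries lie in $B_p$.
\end{definition}

A test for a subclass extends to the whole class by setting $B_p=\X^r$ elsewhere.

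\begin{lemma}\label{lem:task}
The task $G$ associated with an $(r,a)$-test is solvable with failure probability $\beta$ from $r\lceil8a^{-1}\ln(1/\beta)\rceil$ samples. If $n=n_{G,L}(\delta)$, some $(1,\delta)$-DP algorithm $M$ on $n$ records satisfies $M(p)(B_p)\ge a/(3L)$ for all $p$.
\end{lemma}

\begin{proof}
For the first statement, output the data in groups of $r$ and apply a Chernoff bound. For the second, output a uniform entry of a uniform answer in the list.
\end{proof}

\subsection{From Priors to Tests}

\begin{proposition}\label{prop:test}
Let $\cP$ be dominated, and suppose no $(r,N,K)$-envelope has deficit at most $3a$ on $\cP$. Then some nonempty finite subclass $\F\subseteq\cP$ has an $(r,a)$-test such that every $(1,\delta)$-DP algorithm $M$ on $n\le N$ records satisfies
\[
\min_{p\in\F}M(p)(B_p)\le\frac1{a^2}\left(\frac1K+\sqrt{4n\delta+2n^2/N}\right).
\]
\end{proposition}

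\begin{proof}
Take the prior $\pi$ from Lemma~\ref{lem:prior}, with $\eta=3a$. Define
\[
A_{p,S}=\{y:p^r(y)>K\bar p_S(y)\},\qquad
w_p(y)=\Pr_{S\sim p^N}[y\in A_{p,S}],\qquad
B_p=\{y:w_p(y)\ge a\}.
\]
These objects do not depend on $M$.

\textbf{Real data passes.} Since $\dfc(p^r,K\bar p_S)\le p^r(A_{p,S})$, we have $\E_{p\sim\pi}p^r(w_p)>3a$. The inequality $w_p\le a+\mathbf 1_{B_p}$ gives $\E_{p\sim\pi}p^r(B_p)>2a$. Hence
\[
\F=\{p\in\operatorname{supp}\pi:p^r(B_p)\ge a\}
\]
satisfies $\pi(\F)>a$.

\textbf{Private data fails.} For every $S$ and every $y$, Markov's inequality gives
\[
\pi_S\{p:y\in A_{p,S}\}\le1/K.
\]
Let $M'$ be as in Lemma~\ref{lem:stable}, and draw $p\sim\pi$ and $S\sim p^N$. Given $S$, the output of $M'$ is independent of $p$. Therefore $\E[M'(S)(A_{p,S})]\le1/K$. Replacing $M'(S)$ by $M(p)$ yields
\[
\E_{p\sim\pi}M(p)(w_p)=\E\bigl[M(p)(A_{p,S})\bigr]\le\frac1K+\sqrt{4n\delta+2n^2/N}.
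\]
Since $w_p\ge a\mathbf 1_{B_p}$ and $\pi(\F)>a$, the left side is at least $a^2\min_{p\in\F}M(p)(B_p)$.
\end{proof}

\section{Main Lower Bound}\label{sec:main}

Proposition~\ref{prop:test} handles one sample size at a time. To defeat all sample sizes with one task, we apply it repeatedly to disjoint finite subclasses. Set $K_0=3072$, so that $64/K_0=1/48$.

\begin{proposition}\label{prop:all}
Let $\Q$ be regular.
\begin{enumerate}
\item[(a)] If $\Q$ is not learnable, it has an $(r,1/8)$-test, for some $r$, with the following property. Every $(1,\delta)$-DP algorithm $M$ on $n\le c/\delta$ records satisfies $\inf_pM(p)(B_p)<1/24$. Here $c>0$ is absolute.
\item[(b)] If $\Q$ is not coverable, it has a $(1,a)$-test, for some $a>0$, with the following property. For each $\theta>0$ there is $c_\theta>0$ such that every $(1,\delta)$-DP algorithm $M$ on $n\le c_\theta/\delta$ records satisfies $\inf_pM(p)(B_p)<\theta$.
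\end{enumerate}
\end{proposition}

\begin{proof}
We first show that the absence of envelopes survives the removal of an easy subclass. This step holds for arbitrary $\Q$.

In case (a), fix an error $\alpha$ to which $\Q$ cannot be learned. Put $a=1/8$, and let $r$ be the value of $s$ in Lemma~\ref{lem:learn} for error $\alpha/4$ and $K=K_0$. We claim:
\begin{quote}
(Ha) For every learnable $\F\subseteq\Q$ and every $N$, no $(r,N,K_0)$-envelope has deficit at most $3a$ on $\Q\setminus\F$.
\end{quote}
Otherwise, both $\F$ and $\Q\setminus\F$ could be learned to error $\alpha/4$ with any confidence. Running both learners and applying Fact~\ref{f:select} would learn $\Q$ to error $\alpha$.

In case (b), put $r=1$ and choose $a>0$ such that no envelope with $r=1$ has deficit at most $3a$ on $\Q$. Then:
\begin{quote}
(Hb) For every coverable $\F\subseteq\Q$ and all $N,K$, no $(1,N,K)$-envelope has deficit at most $3a$ on $\Q\setminus\F$.
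\end{quote}
Otherwise, adding this envelope to one for $\F$ would contradict the choice of $a$.

Now suppose $\Q$ is dominated. Finite classes are learnable, and hence coverable. For $j=1,2,\dots$, we can therefore apply Proposition~\ref{prop:test} to $\Q\setminus(\F_1\cup\dots\cup\F_{j-1})$ and obtain a test on a finite subclass $\F_j$. We use $N=j$ in both cases, with $K=K_0$ in case (a) and $K=j$ in case (b).

The subclasses are disjoint, so these tests combine into one $(r,a)$-test for $\Q$. Fix $M$ and let $j\to\infty$. This gives
\[
\inf_pM(p)(B_p)\le
\begin{cases}
1/48+128\sqrt{n\delta}&\text{in case (a),}\\
2a^{-2}\sqrt{n\delta}&\text{in case (b).}
\end{cases}
\]
Both claims follow. Analytic classes are treated in Appendix~\ref{app:analytic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bounds.} Let $A$ solve the task from $\ell$ samples with probability $3/4$.

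If $\Q$ is totally bounded, take a finite $1/(100\ell)$-net. By Fact~\ref{f:select}, we can select $\hat p$ within $4/(100\ell)$ of $p$, with probability $0.99$, under $(1,0)$-DP. Running $A$ on samples from $\hat p$ then fails with probability at most $0.3$.

If $\Q$ is learnable, run $A$ on the output of Fact~\ref{f:sampler} with $\gamma=1/20$.

For arbitrary $\Q$, run $A$ on $\ell$ records chosen at random from $\lceil\ell/\delta\rceil$. Each record is used with probability at most $\delta$, so this is $(0,\delta)$-DP.

\textbf{Lower bounds.} If $\Q$ is learnable but not totally bounded, it contains an infinite family at pairwise distances greater than $2\alpha$, for some $\alpha>0$. Estimating $p$ within $\alpha$ is a solvable task whose correct sets are disjoint on this family. Fact~\ref{f:pack} gives $ne^n\delta\ge2/3$, and so $n=\Omega(\log(1/\delta))$.

If $\Q$ is not learnable, take the task associated with the test in Proposition~\ref{prop:all}(a). By Lemma~\ref{lem:task}, it is solvable from $O(\log(1/\beta))$ samples. A private solution on $n$ records gives $M(p)(B_p)\ge1/24$ for all $p$, which forces $n>c/\delta$.
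\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
For item~1, group the records into $\ell$-tuples. Apply Fact~\ref{f:sampler} to the class $\{p^\ell:p\in\Q\}$, with one output tuple, $\gamma=0.07$ and $m=\lceil m_\ell/\ell\rceil$. Then run the non-private algorithm on that tuple.

For item~2, use Lemma~\ref{lem:learn} with $\alpha=10^{-3}$, $\beta=1/16$ and $K=K_0$. It gives absolute constants $s,C_1\ge1$ such that any $(s\ell,N,K_0)$-envelope of deficit at most $3/8$ implies $m_\ell\le C_1(N+\ell)$. If $m_\ell\ge4C_1\ell$, no such envelope exists for $N=\lfloor m_\ell/(2C_1)\rfloor$.

Proposition~\ref{prop:test} therefore gives an $(s\ell,1/8)$-test, whose task is solvable with probability $3/4$ from $O(\ell)$ samples. A private solution must have either $n>N$ or
\[
\frac1{24}\le\frac1{48}+64\sqrt{4n\delta+2n^2/N}.
\]
In both cases, $n\ge c\min\{\sqrt{m_\ell},1/\delta\}$.
\end{proof}

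\section{Beyond Learnable Classes}

\subsection{A Private Sampler for Coverable Classes}

Over a coverable class, we can privately produce an output that hits every likely event with probability bounded away from zero.

\begin{proposition}\label{prop:cover}
Let $\Q$ be coverable, $\ell\ge1$, and $\gamma\in(0,1)$. There are finite $N,\Lambda$ such that, for all $\eps,\delta\in(0,1]$, some $(\eps,\delta)$-DP algorithm $M$ on $O(N\eps^{-1}\log(2/(\eps\delta)))$ records satisfies
\[
M(p)(\psi)\ge\frac{p^\ell(\psi)-\gamma}{\Lambda}
\]
for all $p\in\Q$ and all measurable $\psi:\X^\ell\to[0,1]$. The algorithm may output a symbol $\bot$, where we set $\psi(\bot)=0$. If $\Q$ is smooth, then $N=0$.
\end{proposition}

\begin{algorithm}[ht]
\caption{\textsc{EnvelopeSampler}}\label{alg:env}
\begin{algorithmic}[1]
\Require A $(1,N,K)$-envelope $\nu$, and disjoint blocks $S_1,\dots,S_{2t}\in\X^N$.
\State Let $f_i$ be the density of $\nu_{S_i}^{\otimes\ell}$ with respect to a common reference measure.
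\State At each point, sort these densities as $f_{(1)}\ge\dots\ge f_{(2t)}$.
\State Set $g=\sum_{j=1}^t\omega_jf_{(j)}$, where $\omega_j\propto e^{\eps j}$ and $\sum_{j=1}^t\omega_j=1$.
\State Sample from the density $g/(4K^\ell)$, and output $\bot$ with the remaining probability.
\end{algorithmic}
\end{algorithm}

\begin{proof}
Use Algorithm~\ref{alg:env} with an envelope of deficit at most $\gamma/(2\ell)$ and $K\ge1$. Put $\Lambda=4K^\ell$, and choose $t=O(\eps^{-1}\log(2/(\eps\delta)))$ with $te^{-\eps(t-1)}\le\delta$.

The output law does not depend on the reference measure, since sorting commutes with multiplication by a positive function. The weights increase and the order statistics decrease, so Chebyshev's sum inequality gives $g\le t^{-1}\sum_if_i$. Thus $\int g/\Lambda\le1/2$, and the algorithm is well defined.

\textbf{Privacy.} Neighboring datasets differ in one block. Denote the quantities for the second dataset by primes, using one reference measure for both. Then $f'_{(j+1)}\le f_{(j)}$ pointwise, and hence
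\[
g'\le e^\eps g+\omega_1\sum_if'_i.
\]
After division by $\Lambda$, the last term integrates to at most $t\omega_1/2\le\delta/2$. The same holds with the datasets exchanged.

It remains to consider $\bot$. Let $u,u'\le1/2$ be the probabilities of not outputting $\bot$. We have just shown that $u'\ge e^{-\eps}u-\delta/2$. Since $u\le1-u$,
\[
1-u'\le(2-e^{-\eps})(1-u)+\delta/2\le e^\eps(1-u)+\delta/2.
\]
Adding the two estimates proves $(\eps,\delta)$-DP.

\textbf{Utility.} The measure $(p\wedge\nu_S)^{\otimes\ell}$ lies below both $p^\ell$ and $\nu_S^{\otimes\ell}$. Therefore
\[
\E\dfc(p^\ell,\nu_S^{\otimes\ell})\le\ell\,\E\dfc(p,\nu_S)\le\gamma/2.
\]
Choose a reference measure that also dominates $p^\ell$, and let $\varphi$ be the density of $p^\ell$. We have $g\ge f_{(t)}$, and at least $t$ of the $f_i$ are at most $f_{(t)}$. Consequently,
\[
(\varphi-g)_+\le\frac1t\sum_{i=1}^{2t}(\varphi-f_i)_+.
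\]
The expected integral of the right side is at most $\gamma$. Thus $\E\int\psi g\ge p^\ell(\psi)-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
\textbf{Upper bounds.} Let $A$ solve the task from $\ell$ samples with probability $3/4$. Apply Proposition~\ref{prop:cover} with $\gamma=1/4$ and $\psi(y)=A(y)(G_p)$. Running $A$ on the synthetic dataset succeeds with probability at least $1/(2\Lambda)$. Repeat this $L=\lceil2\Lambda\ln3\rceil$ times on disjoint data. This proves the upper bounds in items~1 and~2. The $O(1/\delta)$ bound was proved in Section~\ref{sec:main}.

\textbf{Lower bounds.} Item~3 follows from Lemma~\ref{lem:task} and Proposition~\ref{prop:all}(b), with $\theta=a/(3L)$.

For item~2, suppose $\Q$ is not smooth. Then for some $a>0$, every finite measure has deficit greater than $2a$ at some member of $\Q$. Successively choose $p_j\in\Q$ and sets $A_j$ such that
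\[
p_j(A_j)-2^ja^{-1}\sum_{i<j}p_i(A_j)>2a.
\]
It follows that $p_j(A_j)>2a$ and that $p_i(A_j)\le a2^{-j}$ for $i<j$. In particular, the $p_j$ are distinct. The sets
\[
B_{p_j}=A_j\setminus\bigcup_{k>j}A_k
\]
are disjoint and form a $(1,a)$-test. By Lemma~\ref{lem:task} and Fact~\ref{f:pack}, any private list solution to its task satisfies $ne^n\delta\ge a/(3L)$.
\end{proof}

\subsection{Learning Problems}

\begin{proof}[Proof of Theorem~\ref{thm:learning}, first statement]
Let $\alpha\in(0,1)$, and suppose $A$ has expected risk at most $\opt(p)+\alpha$ from $\ell$ samples. By Markov's inequality, its risk is at most $\opt(p)+2\alpha$ with probability at least $\alpha/3$.

Apply Proposition~\ref{prop:cover} with $\gamma=\alpha/6$. On the synthetic dataset, $A$ attains this risk with probability at least $\alpha/(6\Lambda)$. After $\lceil6\Lambda\alpha^{-1}\ln(1/\alpha)\rceil$ runs on disjoint data, some run has succeeded with probability at least $1-\alpha$.

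Select among the resulting hypotheses by the exponential mechanism~\cite{MT07}, applied to their empirical risks on fresh data. A number of records independent of $\delta$ makes the expected additional risk at most $\alpha$. The total expected risk is at most $\opt(p)+4\alpha$.
\end{proof}

\begin{remark}[Supervised learning]
The authors of~\cite{ABK26} observe that their method does not apply to PAC learning, since a predictor does not describe the unlabeled data. Theorem~\ref{thm:learning} applies whenever the class of marginals is coverable, in both of the following settings.

With finitely many labels and arbitrary label noise, the product of $\nu_S$ with counting measure is an envelope for the labeled distribution. With any label space and a concept class that is learnable in the realizable setting, push $\nu_S$ forward under $x\mapsto(x,\hat h(x))$, where $\hat h$ is the non-private predictor. This increases the deficit by at most the error of $\hat h$.

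For binary VC classes and learnable marginals, the conclusion also follows by using the synthetic data of~\cite{ABK26}, whose error can be made arbitrarily small, as public data in~\cite{ABM19}.
\end{remark}

The second statement of Theorem~\ref{thm:learning} uses a sparse version of the standard planted-coordinate family.

\begin{construction}\label{con:planted}
For $k\ge2$, let $u_k$ be the distribution on $\{0,1\}^{k^k}$ with independent $\mathrm{Bernoulli}(1/k)$ coordinates. Let $p_{k,i}$ be $u_k$ conditioned on coordinate $i$ being $1$. The class consists of all the $p_{k,i}$.
\end{construction}

No bounded number of samples locates $i$, and the class is not coverable. Nevertheless, for any fixed learning problem, a learner does nearly as well on samples from $u_k$ as on real data, except on a learnable subclass. The proof is in Appendix~\ref{app:planted}.

\appendix

\section{Hard Prior Details}\label{app:prior}

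We use Koml\'os's theorem~\cite{Kom67}: on a probability space, every $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function.

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Suppose that, for every finitely supported prior, the envelope $K\bar p_S$ has average deficit at most $\eta$ under that prior. We construct one envelope with deficit at most $\eta$ on all of $\cP$.

We may take the dominating measure $\lambda$ to be a probability measure. Since $L^1(\lambda)$ is separable, $\cP$ contains a TV-dense sequence $p_1,p_2,\dots$. Consider envelopes given by measurable densities $f(S,y)\ge0$ with $\int f(S,y)\,d\lambda^r(y)\le K$ for every $S$. Write
\[
R_p(f)=\iint p^N(S)\bigl(p^r(y)-f(S,y)\bigr)_+\,d\lambda^N(S)\,d\lambda^r(y).
\]

\textbf{Finite subclasses.} Fix $k$. Let $V\subseteq\mathbb R^k$ consist of the vectors that are coordinatewise at least $(R_{p_i}(f))_{i\le k}$ for some such $f$. This set is upward closed, and it is convex because each $R_p$ is convex.

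If $(\eta+1/k,\dots,\eta+1/k)\notin V$, separate this point from $V$ by a hyperplane. Its normal is nonnegative by upward closure. After normalization, the normal is a prior under which every $f$ has average deficit at least $\eta+1/k$. This contradicts our assumption. Hence there is an envelope $f_k$ with $R_{p_i}(f_k)\le\eta+1/k$ for all $i\le k$.

\textbf{Passing to the limit.} The sequence $(f_k)$ is bounded in $L^1(\lambda^{N+r})$. Let $f$ be an almost-everywhere limit of Ces\`aro means of a subsequence. By Fatou's lemma, $f(S,\cdot)$ has mass at most $K$ for almost every $S$. Set it to zero for the remaining $S$.

For fixed $i$, convexity bounds the limit superior of $R_{p_i}$ along these means by $\eta$. The integrand is dominated by $p_i^N(S)p_i^r(y)$, so $R_{p_i}(f)\le\eta$. Finally,
\[
|R_p(f)-R_q(f)|\le(N+r)\TV(p,q),
\]
which extends the bound to all of $\cP$.
\end{proof}

\section{Classes Without a Dominating Measure}\label{app:analytic}

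Finite priors need not witness hardness for an undominated class, because finitely many mutually singular distributions can be distinguished from one sample. We use diagonalization instead. The argument uses the axiom of choice and the fact that an uncountable analytic set has the cardinality of the continuum~\cite{Kec95}. Each resulting set $B_p$ is measurable, but we make no claim of measurability in $p$.

\begin{proof}[Proof of Proposition~\ref{prop:all} for analytic classes]
Suppose first that some countable subclass is not learnable in case (a), or not coverable in case (b). Countable classes are dominated, so the proof in Section~\ref{sec:main} gives a test on that subclass, and we extend it to $\Q$.

Otherwise, (Ha) or (Hb), respectively, applies to every countable $\F\subseteq\Q$. Keep the corresponding values of $r$ and $a$. Call a pair $(M,K)$ \emph{admissible} if:
\begin{itemize}
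\item $K=K_0$ in case (a), or $K$ is a positive integer in case (b); and
\item $M$ maps $n$ records to $\X^r$ and is $(1,\delta)$-DP, for some $n,\delta$ with $2K\sqrt{n\delta}\le a$.
\end{itemize}
For an admissible pair, put
\[
\F_{M,K}=\{p\in\Q:\dfc(p^r,K\,M(p))>a\}.
\]
The deficit is a Borel function of $p$, since its defining supremum can be taken over a countable generating algebra. Thus $\F_{M,K}$ is analytic.

Let $M'$ be given by Lemma~\ref{lem:stable}. On $\Q\setminus\F_{M,K}$, the envelope $S\mapsto K\,M'(S)$ has deficit at most
\[
a+K\sqrt{4n\delta+2n^2/N},
\]
which is at most $3a$ for large $N$. By (Ha) or (Hb), the set $\F_{M,K}$ is uncountable. It therefore has the cardinality of the continuum.

There are at most continuum many admissible pairs, because kernels are Borel maps. Well-order them so that each has fewer than continuum many predecessors. By transfinite recursion, choose distinct distributions $p_{M,K}\in\F_{M,K}$.

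For $p=p_{M,K}$, choose $B_p$ with $p^r(B_p)-K\,M(p)(B_p)>a$. Then $p^r(B_p)>a$ and $M(p)(B_p)<1/K$. These sets form an $(r,a)$-test such that
\[
\inf_pM(p)(B_p)<1/K\qquad\text{whenever }n\delta\le a^2/(4K^2).
\]
Take $K=K_0$ in case (a), and $K=\lceil1/\theta\rceil$ in case (b).
\end{proof}

\section{The Planted-Coordinate Class}\label{app:planted}

\begin{proof}[Proof of Theorem~\ref{thm:learning}, second statement]
We use Construction~\ref{con:planted}.

\textbf{The class is not coverable.} Fix a $(1,N,K)$-envelope. Draw $i$ uniformly from $[k^k]$ and then $S\sim p_{k,i}^N$. Let $I$ be the set of coordinates that equal $1$ in every record of $S$. Given $S$, the index $i$ is uniform on $I$. Also $|I|-1\sim\mathrm{Bin}(k^k-1,k^{-N})$, so $|I|\ge k$ with probability tending to $1$ as $k\to\infty$.

Fix $S$ with $|I|\ge k$. Let $W\subseteq\{0,1\}^{k^k}$ consist of the points in which at most a $k^{-1/2}$ fraction of the coordinates in $I$ equal $1$. Under $p_{k,i}$, the expected fraction is at most $2/k$, and hence $p_{k,i}(W^c)\le2/\sqrt k$. Moreover,
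\[
1-\dfc(p_{k,i},\nu_S)\le p_{k,i}(W^c)+\nu_S\bigl(W\cap\{x:x_i=1\}\bigr).
\]
The average of the right side over $i\in I$ is at most $(2+K)/\sqrt k$. Letting $k\to\infty$ shows that the envelope has deficit $1$ on the class.

\textbf{Few members are exceptional.} Fix a learnable problem and $\alpha\in(0,1)$. Let $A$ have expected risk at most $\opt(p)+\alpha$ from $m$ samples. Let $\phi(S,x)\in[0,1]$ be the expected loss at $x$ of the hypothesis that $A$ returns on $S$. Call $p_{k,i}$ \emph{exceptional} if
\[
(u_k^m\times p_{k,i})(\phi)>p_{k,i}^{m+1}(\phi)+\alpha.
\]
Let $J_k$ be the set of exceptional indices, and suppose it is nonempty.

Under $u_k^t$, the likelihood ratios of the distributions $p_{k,i}^t$ are independent across $i$. Each has mean $1$ and variance $k^t-1$. Therefore
\[
\TV\left(\frac1{|J_k|}\sum_{i\in J_k}p_{k,i}^t,\ u_k^t\right)\le\frac12\sqrt{\frac{k^t}{|J_k|}}.
\]
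Average the defining inequality over $J_k$, and compare both sides with $u_k^{m+1}(\phi)$, using $t=1$ and $t=m+1$. This gives $\alpha\le\sqrt{k^{m+1}/|J_k|}$, so
\[
|J_k|\le k^{m+1}/\alpha^2.
\]

It follows that the exceptional distributions form a learnable class. Indeed, the length of a record reveals $k$. Given $N\ge m+1$ samples, choose an index of $J_k$ whose coordinate equals $1$ in all of them. The probability that any wrong index qualifies is at most
\[
|J_k|k^{-N}\le2^{m+1-N}/\alpha^2,
\]
uniformly in $k$.

\textbf{The private learner.} Split the data into three parts.
\begin{enumerate}
\item Apply Fact~\ref{f:sampler} for the exceptional class, with $\ell=m$ and $\gamma=\alpha$, and run $A$ on the result. If $p$ is exceptional, the expected risk is at most $\opt(p)+2\alpha$.
\item Replace each record by a fresh draw from the $u_k$ determined by its length. Apply Fact~\ref{f:sampler} for the learnable class $\{u_k:k\ge2\}$, with the same parameters, and run $A$. If $p$ is not exceptional, the expected risk is at most $\opt(p)+3\alpha$.
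\item Choose between the two hypotheses by the exponential mechanism, at an expected additional risk of at most $\alpha$.
\end{enumerate}
Each step is private on every input, and the steps use disjoint records. The resulting $(1,\delta)$-DP algorithm uses $O(\log(1/\delta))$ samples and has expected risk at most $\opt(p)+4\alpha$.
\end{proof}

\end{document}
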